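# Stepwise Parent Selection Is Slow on Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Because optimal parents for an attribute are hard to find, one often settles for stepwise selection: start with no parents, and add or delete one at a time as long as the cost decreases. We ask how long this takes on $m$ observations of $n$ binary attributes under the full-multinomial model. The input contains no weights, and every cost encountered is $O(m)$. Nevertheless, for the MDL and AIC costs we construct data on which every run takes $(mn)^{\Omega(\log mn)}$ steps, matching exhaustive search up to a constant in the exponent. For the NML cost there are data on which every run takes $2^{(mn)^{\Omega(1)}}$ steps. Moreover, finding any NML local optimum is PLS-complete, and predicting the outcome of a run is PSPACE-hard. These two reductions run in polynomial time with advice, or in quasi-polynomial time without it.

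## 1 Introduction

In the parent assignment problem we select a set of attributes that best explains a designated child attribute, as measured by a penalized likelihood. It is the basic subproblem in learning a Bayesian network. Koivisto [1] proved it LOGSNP-hard for the MDL and AIC costs, and NP-complete for the NML cost when the number of parents is constrained. He offered these results as a justification for search heuristics, such as the greedy and hill-climbing methods of [2, 3].

This raises a question that, to our knowledge, has not been asked for these costs on discrete data: *is the heuristic itself efficient?* We consider stepwise selection, which starts from the empty set and adds or deletes single parents until no such move helps.

There is a good reason to expect a positive answer. The classical hardness results for local search [4, 5] use exponentially large weights written in binary, and their unweighted versions are easy. A 0-1 data matrix has no weights. Its costs are determined by counts of at most $m$, and the search starts from a cost of at most about $m$ bits.

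We show that the answer is negative, however the search chooses among improving moves.

- For MDL and AIC, the worst-case number of steps, as a function of the input size, is $(mn)^{\Theta(\log mn)}$. Stepwise selection can thus be essentially as slow as trying all sets of at most $\log m$ parents.
- For NML, the number of steps can be $2^{(mn)^{\Omega(1)}}$. Finding a local optimum by any method is PLS-complete, under the reductions specified in the abstract.

The bounds on the number of steps are unconditional. The main tool is an approximation lemma: any real number in $[-1,1]$ can be expressed, to $k$ bits of precision, by the log-likelihoods of polynomially many observations in $k$. Binary data can therefore imitate arbitrary weights.

Section 2 gives the definitions. Section 3 proves the approximation lemma and shows how to assemble a data set from small blocks. Sections 4 and 5 treat MDL/AIC and NML, respectively. Section 6 discusses limitations and related work.

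## 2 Preliminaries

Logarithms are to base 2, and $[E]$ is 1 if $E$ holds and 0 otherwise. The data form a 0-1 matrix $X$ with $m\ge4$ rows and $n$ columns. The last column is the *child*, and a *parent set* $S$ is a set of other columns. The *cells* of $S$ are the nonempty classes of rows that agree on $S$.

### 2.1 The Costs

With $0\log0=0$, put
$$f(a,b)=(a+b)\log(a+b)-a\log a-b\log b,\qquad g(a)=f(a,1).$$
The negative maximum log-likelihood $\beta(S)$ is the sum of $f(a,b)$ over the cells, where $a$ and $b$ count the rows of the cell with child 0 and 1. The cost is $\gamma(S)=\alpha(S)+\beta(S)$, with the following penalties [1].

For MDL and AIC, $\alpha(S)=\lambda2^{|S|}$, where $\lambda=\frac12\log m$ and $\lambda=1$, respectively. In our constructions $m$ is a power of two, so it does not matter whether $\log m$ is rounded. For NML, $\alpha(S)$ is the sum of $\log C(a+b)$ over the cells, where
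$$C(t)=\sum_{j=0}^t\binom tj\Big(\frac jt\Big)^j\Big(1-\frac jt\Big)^{t-j}.$$
We write $\beta(X,S)$ and $\gamma(X,S)$ when the matrix needs to be named.

We use the following elementary facts.

- Splitting a cell never increases $\beta$. Also, $f(ta,tb)=tf(a,b)$ and $f(a,b)\le a+b$, with equality when $a=b$.
- The function $g$ is increasing and concave, with $g(0)=0$ and $g'(x)=\log(1+1/x)\ge1/x$ for $x\ge1$.
- Inserting one row, so that the total is at most $m$, raises $\beta$ by an amount in $[0,2\log m]$. Indeed, $f(a+1,b)-f(a,b)=g(a+b)-g(a)$, and $g(t)\le\log(e(t+1))$.
- We have $C(1)=2$, $C(2)=5/2$, and $2\le C(t)\le t+1$. Furthermore $C(s+t)\le C(s)C(t)$, since the maximum likelihood of a sequence is at most the product of those of its two parts. Hence adding a parent never lowers any of the three penalties.

### 2.2 Stepwise Selection and Local Max-Cut

A *step* adds or deletes one parent and strictly lowers the cost. A set that admits no step is *locally optimal*. A *run* is a sequence of steps from $\emptyset$ to a locally optimal set.

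We reduce from local Max-Cut, written as the minimization of
$$\Phi(\sigma)=\sum_{p<q}J_{pq}\sigma_p\sigma_q,\qquad\sigma\in\{-1,1\}^N,$$
with integers $J_{pq}$. Put $W=1+\sum|J_{pq}|$. A *descent* starts at $(1,\dots,1)$ and flips one spin $\sigma_p$ at a time, strictly lowering $\Phi$, until it reaches a local minimum. Any other starting point can be moved to $(1,\dots,1)$ by changing signs of coefficients.

**Theorem 1 ([5, 6, 7]).** *(a) Finding a local minimum of $\Phi$ is PLS-complete, and finding the endpoint of some descent is PSPACE-hard. (b) For infinitely many $N$ there is an explicit instance with $\log W=O(N)$ on which every descent has $2^{\Omega(N)}$ flips.*

Part (b), in this form, is Theorem 2.1 of Michel and Scott [7].

We say that $X$ *simulates* $\Phi$ if some parent sets are designated as encodings of spin vectors, recognizable and decodable in time polynomial in the size of $X$, so that:

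- every locally optimal set encodes a local minimum of $\Phi$;
- the encodings visited by any run form a descent.

Each flip will take two steps. Suppose $\sigma$ and $\sigma'$ differ in one spin. Then $\Delta=(\Phi(\sigma')-\Phi(\sigma))/2$ is an integer. By multilinearity, the three values
$$\Phi(\sigma),\qquad\Phi\Big(\frac{\sigma+\sigma'}2\Big)+\frac12,\qquad\Phi(\sigma')\tag{1}$$
have successive differences $\Delta+\frac12$ and $\Delta-\frac12$. Both differences are negative if the flip is improving, and the first is positive otherwise. Both have absolute value at least $\frac12$. The middle value always exceeds the smaller of the other two.

## 3 Binary Data Can Encode Weights

### 3.1 Approximating Real Numbers by Log-Likelihoods

A *Prouhet polynomial of order $k$* is a nonzero integer polynomial $P(z)=\sum_ip_iz^i$ divisible by $(1-z)^k$. Equivalently, $\sum_ip_ii^j=0$ for $0\le j<k$. Its *size* is the larger of its degree and $\sum_i|p_i|$. The size is at least $k$. Dividing by a power of $z$, we may assume $p_0\ne0$.

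Part (a) of the next lemma is the classical pigeonhole bound for the Prouhet–Tarry–Escott problem [8]. Part (b) is an algorithmic reading of the bound of Belov and Konyagin [9] for Erdős–Szekeres products, using the passage from cosine sums to products found in Odlyzko [10]. We include a proof to exhibit the search space.

**Lemma 1.** *Let $k\ge2$. (a) There is a Prouhet polynomial of order $k$ and size at most $8k^3$. (b) One of order $k$ and size $2^{O(\log^4k)}$ can be computed in time $2^{O(\log^4k)}$.*

*Proof.* (a) Let $D=8k^3-1$. The $2^D$ subsets of $\{1,\dots,D\}$ have at most $(D+1)^{k^2}<2^D$ different vectors of power sums of degrees $0,\dots,k-1$. Subtract the generating polynomials of two subsets with the same vector.

(b) We may assume $k=2^\nu$. Draw $j$ uniformly from $\{0,\dots,\nu\}$, and then $a$ uniformly from $\{0,\dots,2^j-1\}$. For $x\in[\pi/(4k),\pi/2]$,
$$\mathbb E\sin((2a+1)x)=\frac1{\nu+1}\sum_{j=0}^\nu\frac{\sin^2(2^jx)}{2^j\sin x}\ge\delta:=\frac1{\pi(\nu+1)},$$
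because some $2^jx$ lies in $[\pi/4,\pi/2]$.

Take independent draws $a_1,\dots,a_q$. The average of the functions $\sin((2a_i+1)x)$ is $2k$-Lipschitz. Apply Hoeffding's inequality on a grid of spacing $\delta/(8k)$. For a suitable $q=O(\nu^3)$, some choice of the $a_i$ makes the sum of these functions at least $q\delta/4\ge1$ throughout the interval.

Put $a_0=k$. Then $\sum_{i=0}^q\sin((2a_i+1)x)\ge0$ on that interval, and also on $[0,\pi/(4k)]$, where every term is nonnegative. Let $E$ be the multiset union of the sets $\{1,\dots,a_i\}$, $0\le i\le q$. Dividing by $\sin x$ and putting $\theta=2x$ gives
$$\sum_{b\in E}\cos b\theta\ge-\frac{q+1}2,$$
which extends to all real $\theta$ by symmetry and periodicity.

Let $P(z)=\prod_{b\in E}(1-z^b)$ and $\rho=|E|/(|E|+1)$. Note that $k\le|E|\le(q+1)k$. For $z=e^{i\theta}$ we have $|1-z^b|\le\rho^{-1/2}|1-\rho z^b|$, so
$$\ln|P(z)|\le\frac12-\sum_{j\ge1}\frac{\rho^j}j\sum_{b\in E}\cos jb\theta\le\frac12+\frac{q+1}2\ln(|E|+1)=O(\nu^4).$$
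Every coefficient of $P$ is bounded by its maximum on the unit circle, and its degree is at most $(q+1)k^2$. It therefore suffices to try all $k^q$ choices of $a_1,\dots,a_q$ and keep the product of least size. □

Vanishing moments make a combination of values of $g$ very small. To approximate a *prescribed* number, however, we need combinations of all intermediate magnitudes. We obtain them from a single polynomial, by stretching it and sliding it away from the singularity of $g$ at 0.

**Lemma 2.** *Suppose a Prouhet polynomial of order $k\ge2$ and size $H$ is given. There is an integer $B=H^{O(1)}$ such that, for every $x\in[-1,1]$, one can find in time $H^{O(1)}$ integers $c_1,\dots,c_B\in[-B,B]$ with*
$$\Big|x-\sum_{a=1}^Bc_ag(a)\Big|\le2^{-k}.$$

*Proof.* Put $M_0=4Hk^2$, $t=8HM_0$, $M_1=4H^2t$, and
$$\omega(M)=\sum_ip_i\,g(M+ti).$$
From $g'(y)=(\ln2)^{-1}\int_y^{y+1}ds/s$ we get $|g^{(j)}(y)|\le2(j-1)!/y^j$ for $j\ge1$. We establish three properties of $\omega$.

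*It starts large.* In $\omega(2M_0)-\omega(M_0)$, the term $i=0$ has absolute value at least $1/2$. The other terms total at most $2HM_0/t=1/4$ in absolute value. Hence $|\omega(M)|\ge1/8$ for $M=M_0$ or $M=2M_0$.

*It ends small.* Let $M\ge M_1$ and expand $g$ about $M$. The terms of degree below $k$ cancel, and Taylor's remainder gives
$$|\omega(M)|\le2H(tH/M)^k\le2H(4H)^{-k}\le2^{-k-1}.$$

*It cannot drop abruptly.* Let $M\ge M_0$. Lagrange interpolation at the points $M+1^2,\dots,M+k^2$ gives
$$\Big|\omega(M)-\sum_{i=1}^kL_i\,\omega(M+i^2)\Big|\le2H(k^2/M)^k\le2^{-k-1},$$
where
$$|L_i|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2.$$
So if $|\omega(M)|>2^{-k}$, then $|\omega(M+i^2)|\ge|\omega(M)|/(4k)$ for some $1\le i\le k$.

Together these properties give values $\omega_0,\dots,\omega_s$ of $\omega$, at increasing integer arguments below $M_1+k^2$, such that
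$$|\omega_0|\ge\frac18,\qquad|\omega_{j+1}|\ge\frac{|\omega_j|}{4k},\qquad0<|\omega_s|\le2^{-k}.$$
Starting from $x$, subtract the nearest integer multiple of $\omega_0$, then of $\omega_1$, and so on. After round $j$ the remainder has absolute value at most $|\omega_j|/2$. Thus every multiplier has absolute value at most $\max(8,2k)$, and the final error is at most $2^{-k-1}$.

Expanding the $\omega_j$ gives the required combination. Its arguments and coefficients are bounded by a polynomial in $H$ that does not depend on $x$. It suffices to compute with $O(k+\log H)$ bits: rounding then changes $8$ and $4k$ to at most $9$ and $5k$, and adds a total error below $2^{-k-1}$. □

### 3.2 Assembling Blocks

A *block* is a 0-1 matrix whose columns are a fixed set $V$ of attributes and the child. We want the costs of several blocks to add up. We keep the blocks apart by extra attributes, called *anchors*, and force every run to select all anchors before anything else.

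**Lemma 3.** *Let $X_1,\dots,X_G$ be blocks, and let $h\ge4$ satisfy $2^h\ge G+3h+1$. Let $\mu$ be $2^h$ plus the total number of rows in the blocks. For every power of two $m\ge\mu^{12}$, one can construct in time polynomial in $m$ and $|V|$ a matrix with $m$ rows and candidate parents $A\cup V$, where $|A|=2h$, such that the following hold.*

*(a) For all $T\subseteq V$,*
$$2^{-h}\gamma(A\cup T)=\begin{cases}\lambda2^{h+|T|}+\sum_t\beta(X_t,T)&\text{for MDL and AIC},\\ \mathrm{const}+\sum_t\gamma(X_t,T)&\text{for NML}.\end{cases}$$

*(b) Every locally optimal set contains $A$.*

*(c) Every run visits $A$. Its earlier sets are subsets of $A$, and its later sets are supersets of $A$.*

*Proof.* The anchors are $y_1,\dots,y_h$, which spell the *name* of a row, and $z_1,\dots,z_h$, which spell its *mask*. Write $\zeta=z_1\oplus\dots\oplus z_h$. Rows come in *bundles* of $2^h$, one row for each mask. Let $e_i$ be the unit vectors of $\{0,1\}^h$, with indices modulo $h$. Put $\ell=\log m$ and $\Lambda=4\mu^2\ell$. There are three kinds of rows.

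- *Name rows.* Each of the names $0,e_1,\dots,e_h$ receives $r$ bundles. The child is 1 for name 0 and is 0 otherwise. Every entry in $V$ equals $\zeta$.
- *Mask rows of type $i$*, for $i=1,\dots,h$. Each of the names $e_{i+1}+e_{i+2}$ and $e_i+e_{i+1}+e_{i+2}$ receives $\Lambda$ bundles. The child is $y_i\oplus z_i$. Every entry in $V$ equals $\zeta\oplus z_i$.
- *Block rows.* Each block receives its own unused name. Each of its rows becomes a bundle with the same child and with $\zeta$ added modulo 2 to all entries in $V$.

Choose $r$ as large as $m$ permits. Pad to exactly $m$ rows with at most $h$ further copies of the bundle with name 0. Since $m\ge\mu^{12}\ge2^{48}$, we have $m/\mu^2\ge\mu^4\sqrt m\ge4\Lambda^2$. Hence $r\ge m/\mu^2-3\Lambda\ge2\Lambda^2$.

(a) Outside the blocks, rows with the same name and mask are identical. Each block appears $2^h$ times, possibly with all columns in $V$ complemented. This gives the formulas.

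For the other parts we need two claims.

*Claim 1. If $y_i\notin S$, then adding $y_i$ lowers $\beta$ by more than $\Lambda$.* Suppose $d$ name columns are missing from $S$. On the name rows alone, without the padding, $\beta=2^hr\,g(d)$. Adding $y_i$ lowers this by at least $2^hr/h\ge r$. There are at most $2\mu^2\Lambda$ other rows, and inserting them raises $\beta$ by an amount in $[0,\Lambda^2]$. So the decrease is at least $r-\Lambda^2>\Lambda$.

*Claim 2. If $S$ contains all name columns but not $z_i$, then adding $z_i$ lowers $\beta$ by more than $\Lambda$.* The mask rows of type $i$ share no cell with other rows. Their cells contain the two child values equally often, and $z_i$ separates these values. This saves $2^{h+1}\Lambda$, and the contribution of the other cells does not increase.

(b) Call $S$ *light* if $\alpha(S)\le\Lambda$. For NML every set is light, since there are at most $\mu^2$ distinct rows. For all three costs, adding a column to a light set raises the penalty by at most $\Lambda$. So the additions in the two claims are steps whenever $S$ is light.

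It remains to show that local optima are light for MDL and AIC. This is immediate if $|S\cap V|\le1$. Otherwise, deleting one column of $V$ does not change the partition of the non-block rows, on which all columns of $V$ coincide. It therefore raises $\beta$ by at most $2\ell\mu^2$, while saving $\alpha(S)/2$. Local optimality gives $\alpha(S)\le\Lambda$.

(c) Consider a set $S$ satisfying
$$S\subsetneq A,\qquad z_i\in S\Rightarrow y_i\in S\quad\text{for all }i,\tag{2}$$
as $\emptyset$ does. By Claim 1, deleting a name column is not a step. Call a column *useless* if, in each cell, it is either constant or halves the rows of each child value. Adding a useless column leaves $\beta$ unchanged, so it is not a step.

If $y_i\notin S$, then $z_i$ is useless. To see this, pair the rows by flipping $z_i$, and in the mask rows of type $i$ by flipping both $z_i$ and $y_i$. Paired rows have the same cell and the same child.

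Every $v\in V$ is useless as well. By (2), some $z_j$ is missing from $S$. Outside the mask rows of type $j$, flipping $z_j$ flips $v$ and preserves the cell and the child. If a second mask column is missing, flipping it does the same on the rows of type $j$. If not, $S$ contains $y_i$ and $z_i$ for all $i\ne j$. Then the rows of type $j$ share no cell with other rows, and $v=\zeta\oplus z_j$ is constant on each of their cells.

Hence every step preserves (2) or reaches $A$. By (b), the run does reach $A$. All later sets are light, since for MDL and AIC their cost is at most $\gamma(A)\le\ell\mu^2+\mu^2\le\Lambda$. Their subsets are light too, so by the two claims no anchor is ever deleted. □

## 4 Stepwise Selection Can Be as Slow as Exhaustive Search for MDL and AIC

A run for MDL or AIC holds only $O(\log m)$ parents at a time, so each parent must store many spins. Moreover, adding a parent doubles the penalty, and the likelihood must offset this almost exactly.

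Let $U_1,\dots,U_d$ be disjoint nonempty subsets of $V$. A family of blocks *pays the reward $w$ for* $(U_1,\dots,U_d)$ if the sum of their $\beta$-values is 0 when $T$ meets every $U_t$, and is $w$ otherwise.

The *parity block* with counts $(a,b)$ is defined as follows. For each $\xi\in\{0,1\}^d$, take the row with entries $\xi_t$ on $U_t$ and 0 on the rest of $V$. Include $a$ copies with child 0 if $\xi$ has even parity, and $b$ copies with child 1 otherwise. If $T$ meets every $U_t$, the child is constant on each cell. If not, each cell has child ratio $a:b$. So this block pays $2^{d-1}f(a,b)$.

**Lemma 4.** *Let $k$ and $B$ be as in Lemma 2, and put $\Gamma=B\sum_{a=1}^Bg(a)$. For every $w\ge2^{d-1}\Gamma$, one can construct at most $2B^2+1$ blocks, with $O(w+2^dB^3)$ rows in total, that pay a reward within $2^{d-1-k}$ of $w$.*

*Proof.* Write $w/2^{d-1}=\Gamma+2a'+x$ with an integer $a'\ge0$ and $|x|\le1$. Apply Lemma 2 to $x$. Take $B+c_a$ parity blocks with counts $(a,1)$ for each $a\le B$. If $a'>0$, take also one with counts $(a',a')$. □

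**Theorem 2.** *Let $\Phi$ have $N$ spins and $\log W\le N^{O(1)}$. For the MDL or AIC cost, a 0-1 matrix that simulates $\Phi$ can be constructed in time $2^{O(\sqrt N)}$.*

*Proof.* Divide the spins into $\kappa=\lceil\sqrt N\rceil$ nonempty groups of at most $\kappa$ spins. Let $D_i$ contain one attribute for each assignment to group $i$, and let $s_i\in D_i$ be the all-ones assignment. Let $D_0=\{v_0\}$ and $V=D_0\cup\dots\cup D_\kappa$. Two members of $D_i$ are *adjacent* if they differ in one spin. This adjacency has no triangles.

Call $T\subseteq V$ *full* if it meets every $D_i$. A full set of size $\kappa+1$ is a *transversal*, and then $A\cup T$ encodes the evident spin vector. A *bridge* is the union of two transversals whose vectors differ in one spin.

*The blocks.* Put $\varepsilon=1/W$, $w=2^{\kappa+1}\Gamma+1$, and $u=\lambda2^{h+\kappa+1}$. The parameters $k$, $h$, and $m$ are fixed below. In the scale of Lemma 3(a), $u$ is the penalty of a transversal.

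We extend the list of sets of each reward by all those $D_i$ that it does not touch. Thus only full sets collect rewards, and $d\le\kappa+2$. There are four kinds of blocks.

1. *Coupling rewards.* For each pair $p<q$, split each $D_i$ whose group contains $p$ or $q$ into two halves, according to the product of those spins among $\sigma_p,\sigma_q$ that lie in the group. Each choice of one half from each such $D_i$ determines a sign $\tau=\sigma_p\sigma_q$. Pay $w-\varepsilon\tau J_{pq}$ for that choice.
2. *Adjacency rewards.* For each adjacent pair $v,v'$, pay $u-(N-1)w-\varepsilon/2$ for $(\{v\},\{v'\})$.
3. *A fullness reward.* Pay $2u$ for $(D_0,\dots,D_\kappa)$. One parity block with both counts equal to the integer $\lambda2^{h+1}$ does this exactly.
4. *Start blocks.* For each $i\ge1$, take the block of item 3 with $D_i\setminus\{s_i\}$ in place of $D_i$, and overwrite column $s_i$ by the child. Its $\beta$-value is $2u\,[s_i\notin T\text{ and }T\text{ is not full}]$.

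*The parameters.* Items 1 and 2 involve at most $Q=2N^2+\kappa^22^\kappa$ rewards, which we realize by Lemma 4. Choose $k=O(\kappa+\log W)$ with $Q2^{\kappa+1-k}<\varepsilon/4$. Lemma 1(b) gives $B=2^{O(\log^4N)}$.

The coupling rewards total at most $Z=2N^2(w+1)$, and there are at most $G=Q(2B^2+1)+\kappa+1$ blocks. Choose the least $h\ge4$ with $2^h\ge\max(4Z,G+3h+1)$. Then $u\ge4Z$, so all rewards are large enough for Lemma 4.

The numbers $B$, $w$, $Z$, and $2^h$ are $2^{O(\sqrt N)}$ and do not depend on $m$. Hence $\mu\le2^{O(\sqrt N)}\log m$. We can therefore take $m=2^{c\kappa}\ge\mu^{12}$ for a sufficiently large constant integer $c$, and apply Lemma 3.

It remains to study the sets $A\cup T$. The total rounding error in $2^{-h}\gamma(A\cup T)$ is below $\varepsilon/4$, and every comparison below has a margin of at least $\varepsilon/2$. So we may use the ideal rewards.

*Sets that are not full.* Up to a constant, such a set costs
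$$\lambda2^{h+|T|}+2u\,|\{i\ge1:s_i\notin T\}|.$$
Let $T_0=\{s_1,\dots,s_\kappa\}$. If $T\not\subseteq T_0$, deleting a member outside $T_0$ is a step. If $T\subsetneq T_0$, no single addition makes $T$ full, and the steps are exactly the additions of missing $s_i$. From $T_0$, the only step adds $v_0$, which costs $u/2$ and earns at least $2u$. So no such set is locally optimal, and every run proceeds from $A$ to the transversal for $(1,\dots,1)$.

*Transversals and bridges.* The transversal for $\sigma$ collects one coupling reward per pair. Its cost is $c_0+\varepsilon\Phi(\sigma)$, where $c_0$ does not depend on $\sigma$.

Consider the bridge between vectors $\sigma$ and $\sigma'$ that differ in spin $p$. For each of the $N-1$ pairs containing $p$, it collects two coupling rewards with opposite signs $\tau$, totaling $2w$. For the other pairs it collects the same reward as $\sigma$. It also collects one adjacency reward and pays an extra penalty $u$. Its cost is therefore
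$$c_0+\varepsilon\Big(\Phi\Big(\frac{\sigma+\sigma'}2\Big)+\frac12\Big).$$
These costs follow the pattern (1). In particular, no bridge is locally optimal, and a locally optimal transversal encodes a local minimum.

*Other full sets.* Let $|T|=\kappa+1+j$. Deleting a member from a $D_i$ that contains several members of $T$ saves $2^{j-1}u$. It loses at most $Z$ in coupling rewards, and at most $u$ per adjacency reward.

- If $j=1$ and $T$ is not a bridge, no adjacency reward is lost.
- If $j=2$, the absence of triangles lets us choose the member so that at most one is lost.
- If $j\ge3$, at most $j\le2^{j-1}-1$ are lost.

In each case the deletion is a step. Thus all local optima are transversals.

*Runs.* From a transversal or a bridge, a deletion that destroys fullness saves at most $u$ and loses at least $2u$. An addition to a transversal that does not create a bridge costs $u$ and earns at most $Z$. An addition to a bridge costs $2u$ and earns at most $u+Z$, again because there are no triangles. None of these moves is a step. Hence the run alternates between transversals and bridges, and by (1) its transversals form a descent. □

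**Corollary 1.** *For the MDL and AIC costs the following hold.*

*(a) Every run has at most $n^{\log(m+1)}$ steps.*

*(b) There is an explicit infinite family of 0-1 matrices on which every run has $(mn)^{\Omega(\log mn)}$ steps.*

*(c) If some algorithm finds a locally optimal parent set in time $(mn)^{o(\log mn)}$, then local Max-Cut on $N$ vertices, with weights of polynomially many bits, can be solved in time $2^{o(N)}$.*

*Proof.* Every set on a run satisfies $\lambda2^{|S|}\le\gamma(\emptyset)\le\lambda+m$, so $|S|\le\log(m+1)$. This is the usual bound on the number of parents [1, 11]. Since no set is visited twice, (a) follows. The matrices of Theorem 2 have $\log^2(mn)=O(N)$. This gives (c) and, together with Theorem 1(b), gives (b). □

## 5 Locally Optimal Parents Are Hard to Find for NML

The NML penalty depends on the cells rather than on the number of parents. We can therefore afford separate attributes for every spin. A block can also contribute a weight of either sign.

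**Lemma 5.** *Suppose a Prouhet polynomial of order $k\ge2$ and size $H$ is given. For every nonempty $U\subseteq V$ and $w\in[-1,1]$, one can construct, in time polynomial in $H$ and $|V|$, blocks whose NML costs sum to*
$$\mathrm{const}+w'\,[T\cap U=\emptyset],\qquad\text{where }|w'-w|\le2^{-k}.$$

*Proof.* For $a\ge1$ and $b\in\{0,1\}$, let $Y_{a,b}$ consist of $a$ rows with ones exactly on $U$ and child 0, and one row that is zero on $V$ and has child $b$. Its cost is $\log C(a)+1$ if $T$ meets $U$, and $\log C(a+1)+b\,g(a)$ otherwise. So it contributes to $w'$ the weight
$$\eta(a)+b\,g(a),\qquad\text{where }\eta(a)=\log C(a+1)-\log C(a)-1.$$
In particular, $Y_{1,0}$ has weight $\log(5/8)\in(-1,0)$, and $Y_{1,1}$ has weight $\log(5/2)\in(1,2)$.

Let $B$ be as in Lemma 2, and put $\Theta=B\sum_{a=1}^B(2\eta(a)+g(a))$. Since $|\Theta|=B^{O(1)}$, polynomially many copies of $Y_{1,0}$ or $Y_{1,1}$ give a total weight $\Theta'$ such that $x=w-\Theta-\Theta'$ lies in $[-1,1]$.

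Apply Lemma 2 to $x$. For each $a\le B$, add $B+c_a$ copies of $Y_{a,1}$ and $B-c_a$ copies of $Y_{a,0}$. The total weight is $\Theta'+\Theta+\sum_ac_ag(a)$, which is within $2^{-k}$ of $w$. □

**Theorem 3.** *There is a constant $c$ with the following property. Given $\Phi$ with $N\ge2$ spins and a Prouhet polynomial of order $k\ge c\log(NW)$ and size $H$, one can construct in time $(NH)^{O(1)}$ a 0-1 matrix that simulates $\Phi$ for the NML cost.*

*Proof.* Let $V$ contain two attributes $v_p,v_p'$ for each spin. For $T\subseteq V$, put
$$\sigma_p=[v_p\notin T]+[v_p'\notin T]-1\in\{-1,0,1\},\qquad j=\sum_p(1-\sigma_p^2),$$
and
$$\Psi(T)=\Phi(\sigma)+\frac j2+Wj(j-1).$$
When $j=0$, the set $A\cup T$ encodes $\sigma$. In particular, $A$ encodes $(1,\dots,1)$.

Adding or deleting one attribute changes $j$ by exactly one and changes $\Phi(\sigma)$ by less than $W$. So a move from $j\ge1$ to $j+1$ raises $\Psi$ by more than 1. From any set with $j\ge1$ there is a move to $j-1$. Between $j=0$ and $j=1$, the values follow the pattern (1).

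Consequently, every local minimum of $\Psi$ has $j=0$ and encodes a local minimum of $\Phi$. Every maximal decreasing sequence from $T=\emptyset$ alternates between $j=0$ and $j=1$, and traces a descent. Moreover, the values of $\Psi$ at neighboring sets differ by at least $1/2$.

The function $\Psi$ is a polynomial of degree at most four in the indicators $[v\notin T]$. Expand it as
$$\Psi(T)=\mathrm{const}+\sum_U\psi_U\,[T\cap U=\emptyset].$$
There are at most $(2N)^4$ nonempty sets $U$ in the sum, and $|\psi_U|\le WN^{O(1)}$. Put $\varepsilon=1/(1+\max_U|\psi_U|)$. For a suitable $c$ we have $(2N)^42^{-k}<\varepsilon/4$.

Apply Lemma 5 to each weight $\varepsilon\psi_U$. Assemble the blocks by Lemma 3, with the least admissible $h$ and $m$. Up to an additive constant, $2^{-h}\gamma(A\cup T)$ differs from $\varepsilon\Psi(T)$ by less than $\varepsilon/4$. The two functions therefore order every pair of neighboring sets in the same way. Parts (b) and (c) of Lemma 3 complete the proof. □

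**Corollary 2.** *For the NML cost the following hold.*

*(a) There are a constant $\delta>0$ and infinitely many 0-1 matrices on which every run has at least $2^{(mn)^\delta}$ steps.*

*(b) Finding a locally optimal parent set is PLS-complete, and finding the last set of some run is PSPACE-hard. Both statements hold under polynomial-time reductions with polynomial advice that depends only on the input length. Both also hold under deterministic reductions without advice that take time $2^{O(\log^4s)}$ on inputs of length $s$.*

*Proof.* For (a), combine Theorem 3 with Lemma 1(a) and Theorem 1(b). The matrices have size $N^{O(1)}$, and every run has $2^{\Omega(N)}$ steps.

The hardness claims in (b) follow from Theorems 1(a) and 3. The Prouhet polynomial is either supplied as advice, by Lemma 1(a), or computed by Lemma 1(b).

For membership in PLS, note that $t^tC(t)$ is an integer. Hence $2^{\gamma(S)}$ is a rational number, computable in polynomial time, whose denominator divides $\prod a^ab^b\le m^m$, the product being over the cells. The integer $\lfloor m^{2m}2^{\gamma(S)}\rfloor$ therefore orders parent sets exactly as $\gamma$ does. □

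In particular, a polynomial-time algorithm for finding locally optimal NML parents would give every problem in PLS both polynomial-size circuits and a quasi-polynomial-time algorithm.

## 6 Concluding Remarks

The contrast that Koivisto [1] observed for global optimization, between quasi-polynomial behavior for MDL and AIC and apparently exponential behavior for NML, holds unconditionally for the length of stepwise search. The lower bounds carry over to hill climbing by arc additions and deletions in networks with a given attribute ordering, since the parent sets then evolve independently. The results have three limitations.

First, they concern exact comparisons. If each step must gain at least $\tau$ bits, the search stops within $\gamma(\emptyset)/\tau=O(m/\tau)$ steps. Our results show that some such relaxation is necessary for a polynomial bound, even on binary data. They say nothing about typical data.

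Second, we have not proved PLS-completeness under ordinary polynomial-time reductions. The only missing ingredient is an algorithm that finds a Prouhet polynomial of order $k$ and polynomial size in time polynomial in $k$. The efficient construction of small Prouhet–Tarry–Escott solutions is posed as an open problem by Gandikota, Ghazi, and Grigorescu [12].

Third, we have not treated moves that exchange two parents, Bayesian costs, or search over networks without an ordering.

Earlier analyses of local search for Bayesian networks address other questions. Scutari, Vitolo, and Tucker [13] study the cost of the score evaluations in greedy search. Ordyniak and Szeider [14] and Grüttemeier, Komusiewicz, and Morawietz [15] study the search for an improvement in a large neighborhood, with local scores supplied as input. Deligkas, Fasoulakis, and Ioannidis [16] recently proved that finding a KKT point of a quadratic program is CLS-complete even with unary coefficients. Their solutions are continuous and can carry high precision, whereas here both the data and the solutions are 0-1.

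Several of our techniques have antecedents. The name rows in Lemma 3 adapt the stacked collisions of [1]. Vanishing moments have been used to make sums of square roots nearly cancel [17]. Quadratically spaced interpolation nodes, as in Lemma 2, come from Güntürk's work on sigma-delta quantization [18]. Michel and Scott [7] tune improvements in Max-Cut by signed sums of random real weights. Lemma 2 supplies comparable control when the only numbers available are log-likelihoods of small counts.
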